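# When AIM Finds the Maximum, and When No Efficient Method Beats Conservative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive imputation and maximization (AIM) algorithm learns from incomplete data by optimizing a likelihood that leaves the coarsening mechanism unrestricted. Its convergence guarantees are local, and we ask how far they can be improved. For Bayesian networks whose patterns of observed variables are closed under parents, we show that this likelihood is log-concave for all data sets exactly when the patterns are nested. AIM with exact steps then approaches the global maximum at rate $O(1/t)$. Our main result is a tight lower bound for two non-nested patterns. It concerns a five-node network, with state spaces that are part of the input, in which a binary variable is missing with probability at most $\delta\le 1/5$. Conservative inference estimates the mean of this variable to within $\delta/2$. Unless NP = RP, no polynomial-time algorithm guarantees $\delta/2-\varepsilon$ for any fixed $\varepsilon>0$. This holds even if the algorithm is given the exact distribution of the observations, and even if that distribution identifies the model with a constant margin, so that the global likelihood maximum converges at the parametric rate.

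**Keywords:** incomplete data, non-ignorable missingness, profile likelihood, Bayesian networks, hardness of approximation

## 1. Introduction

### 1.1 Learning without Ignorability

An analyst who will not assume that data is coarsened at random (CAR) can consider all completions of the data and report the resulting range of estimates. This is *conservative inference* (Horowitz and Manski, 2001). If a binary variable is missing in a fraction $\delta$ of the records, its mean is confined to an interval of length $\delta$, whose midpoint has error at most $\delta/2$.

A model for the complete data can do much better, because most completions do not fit it. Jaeger (2006, 2022) exploits this through the profile likelihood $L_{sat}$, in which the coarsening mechanism is arbitrary, and optimizes $L_{sat}$ with the AIM algorithm. He proves that accumulation points of AIM are fixed points, and that local minima of its objective give local maxima of $L_{sat}$ (Jaeger, 2022, Theorems 7 and 8). His conclusion goes further: it suggests that AIM reliably learns the true parameter when this is the unique maximum of $L_{sat}$. We investigate when such a global statement holds, for AIM or for any efficient replacement.

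### 1.2 Related Results: a Brief Survey

Csiszár and Tusnády (1984) prove global convergence of alternating minimization between convex sets of distributions. Gaussian families and most Bayesian network models are not convex sets.

The ordinary likelihood of grouped Gaussian data is log-concave (Pratt, 1981; Burridge, 1981). Fotakis et al. (2021) give an efficient algorithm for a Gaussian mean observed through a partition into convex sets, and prove hardness for non-convex sets. Grouped data is CAR, so these results do not address an unknown mechanism. Kaido and Molinari (2024) study a related Kullback–Leibler criterion for models with set-valued predictions, and note that their score equations characterize the optimum when the criterion is concave.

The closest lower bounds that we know of are due to Verchand et al. (2026). For Gaussians under the realizable contamination model of Ma et al. (2024), they show that statistical query algorithms and related families need many more samples than the optimal estimator. Our bound concerns a different model. It applies to all polynomial-time algorithms, persists with unlimited data, and rules out any constant improvement over conservative inference. Bresler et al. (2014) derive hardness of parameter estimation in undirected models from hardness of inference. In our models inference is trivial.

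We borrow several tools. The level structure of an optimal completion is that of a lexicographically optimal polymatroid base (Fujishige, 1980). Connected unions of observations appear in the theory of core-determining classes (Chesher and Rosen, 2017). Our reduction starts from the theorems of Valiant and Vazirani (1986) and Paradise (2020). Friggstad et al. (2019) used stable constraint systems of this kind to prove hardness of stable clustering.

### 1.3 Local and Global Maxima

Section 2 defines identification with a margin and shows that it makes the global maximum of $L_{sat}$ an accurate estimator. Section 3 shows that every AI step is an E step for a modified data set. This yields an exact criterion for log-concavity, and global guarantees for binned univariate Gaussian data and for dropout in Bayesian networks.

Section 4 shows what happens with two non-nested patterns. A three-variable example traps AIM away from a unique maximum, without any complexity assumption. Theorem 8, the main result, shows that in the worst case the entire advantage of $L_{sat}$ over conservative inference is computationally inaccessible. The proofs are in Appendix A.

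## 2. Likelihood Inference and Identification

We follow the notation of Jaeger (2022). The complete data takes values in a finite space $W$ and has a distribution $P_\theta$, $\theta\in\Theta$. An observation is a set $U\subseteq W$ containing the true value. A data set of $N$ observations has empirical distribution $m$.

A *completion* $c$ assigns to each observed $U$ a distribution $c(U,\cdot)$ on $U$, and induces $P_c=\sum_U m(U)c(U,\cdot)$. The set of induced distributions is $\mathcal C(m)$. Its members are called *compatible* with $m$: they are the distributions that some mechanism coarsens to $m$. Put

$$F(\theta\mid m)=\min_c KL(P_c,P_\theta),\qquad G(\theta\mid m)=-\sum_U m(U)\log P_\theta(U).$$

With $LL_{sat}=\log L_{sat}$ and $H$ the entropy, $\frac1N LL_{sat}(\theta)=-H(m)-F(\theta\mid m)$ (Jaeger, 2022, Theorem 3). The EM algorithm minimizes $G$, the negative face-value log-likelihood.

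The AI step chooses $c_t$ to minimize $KL(P_c,P_{\theta_t})$. The M step chooses $\theta_{t+1}$ to minimize $KL(P_{c_t},P_\theta)$. We take both steps to be exact.

Let $Bel_m(S)=\sum_{U\subseteq S}m(U)$. Every compatible $P$ satisfies $P(S)\ge Bel_m(S)$ (Dempster, 1967). Let $m^*$ be the distribution of the observations under the true $P_{\theta^*}$ and the true mechanism, and write $TV$ for total variation distance.

**Definition 1** *Let $V(\theta)=\max_{S\subseteq W}\,(Bel_{m^*}(S)-P_\theta(S))$. We call $m^*$ $\kappa$-identifying if $V(\theta)\ge\kappa\, TV(P_\theta,P_{\theta^*})$ for all $\theta$.*

By Pinsker's inequality, a $\kappa$-identifying $m^*$ satisfies

$$F(\theta\mid m^*)\ge 2\kappa^2\,TV(P_\theta,P_{\theta^*})^2. \tag{1}$$

The true distribution is then the unique and well-separated maximum of the population likelihood.

**Theorem 2** *Let $m^*$ be $\kappa$-identifying. Suppose that $P_{\theta^*}$ has $n$ states of positive probability and that $m^*$ is supported on at most $3n$ sets. If $\hat\theta$ maximizes $L_{sat}$ for $N$ iid observations, then*

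$$\mathbb E\,TV(P_{\hat\theta},P_{\theta^*})\le \frac2\kappa\sqrt{\frac nN}.$$

## 3. Global Convergence

### 3.1 AIM and EM on Connected Unions

For a family $\mathcal U$ of nonempty sets, let $\overline{\mathcal U}$ consist of the unions of those subfamilies whose intersection graph is connected.

**Theorem 3** *Let $\mathcal U$ be the support of $m$, let $F(\theta\mid m)<\infty$, and let $c$ be the result of the AI step at $\theta$. There is a distribution $\nu$ on $\overline{\mathcal U}$ such that*

$$P_c=\sum_S\nu(S)P_\theta(\cdot\mid S), \tag{2}$$

*and for all $\theta'$*

$$F(\theta'\mid m)-F(\theta\mid m)\ \ge\ G(\theta'\mid\nu)-G(\theta\mid\nu). \tag{3}$$

Equation (2) says that the AI step is an E step for the data set $\nu$. For disjoint observations one has $\nu=m$, which recovers the equality of the two steps in Jaeger (2022, Theorem 6). Inequality (3) bounds the possible gain in $LL_{sat}$ from above, and this is what makes global statements possible.

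**Theorem 4** *Let $\Theta$ be open and convex, and let $P_\theta$ be strictly positive and differentiable in $\theta$. For a family $\mathcal U$ the following are equivalent:*

**(a)** *$LL_{sat}$ is concave for every data set with observations in $\mathcal U$.*

**(b)** *$\log P_\theta(S)$ is concave for every $S\in\overline{\mathcal U}$.*

*If they hold, every fixed point of AIM on such data is a global maximum of $L_{sat}$.*

For the face-value likelihood, the corresponding condition is (b) with $\mathcal U$ in place of $\overline{\mathcal U}$. The two likelihoods thus differ in this respect only through unions of overlapping observations.

A connected union of intervals is an interval. The Gaussian probability of an interval is log-concave in $(\mu/\sigma,1/\sigma)$ (Pratt, 1981; Burridge, 1981). This gives:

**Corollary 5** *Let a univariate Gaussian be discretized into finitely many intervals, and let every observation be a union of consecutive cells. Then $LL_{sat}$ is concave in $(\mu/\sigma,1/\sigma)$, and every fixed point of AIM is a global maximum.*

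This covers the 1d-b scenario of Jaeger (2022) at every granularity and sample size. The variation between restarts reported there cannot be caused by non-global local maxima.

### 3.2 Bayesian Networks

A *pattern* is the set of variables observed in a record. It is *ancestral* if it contains the parents of all its members. With ancestral patterns, the face-value likelihood is log-concave and is maximized by counting. A family of patterns is *monotone* if it is totally ordered by inclusion, as happens with dropout.

**Theorem 6** *Consider a Bayesian network on $d$ variables, each with at least two states, and a family $\mathcal R$ of ancestral patterns.*

**A.** *$LL_{sat}$ is concave in the (positive) table entries for all data sets with patterns in $\mathcal R$ if and only if $\mathcal R$ is monotone.*

**B.** *If $\mathcal R$ is monotone, then for every such data set of size $N$, every $\theta_0$ of positive likelihood, and all $t\ge1$,*

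$$F(\theta_{t+1}\mid m)-\min_\theta F(\theta\mid m)\le\frac{d\,(1+\log N)^2}{2t}.$$

The bound in B does not depend on $|W|$, and it does not require the model to be correct.

## 4. Two Non-Nested Patterns

### 4.1 Tests

Let $A$ and $B$ be independent with distributions $p$ and $q$, where $B$ is binary. Let $y\in\{0,1\}$, and let $b$ be a nonnegative vector with $\sum_x b_x\le1$. The *test* $T(b,y)$ is the distribution that gives probability $b_x$ to the observation $(A=x,B=?)$ and the remaining probability to $(A=?,B=1-y)$.

**Lemma 7** *$p\otimes q$ is compatible with $T(b,y)$ if and only if*

$$p(x)\,q(y)\le b_x\le p(x)\quad\text{for all }x. \tag{4}$$

*If one of these inequalities fails by $v$, then $Bel_{T(b,y)}(S)-(p\otimes q)(S)\ge v$ for some $S$.*

Condition (4) has the form of the realizable contamination condition of Ma et al. (2024). Here the contamination level is itself an unknown parameter, which makes the condition non-convex.

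**Example 1** Let $Z,A,B$ be independent, with $p=P(A=1)$ and $q=P(B=1)$. For small $\eta>0$, let the data have the following frequencies, where the last four columns are conditional on $Z$.

| $Z$ | weight | $(0,?)$ | $(1,?)$ | $(?,0)$ | $(?,1)$ |
|---|---|---|---|---|---|
| 1 | $\eta$ | 6/25 | 2/5 | 9/25 | 0 |
| 2 | $\eta$ | 2/5 | 6/25 | 0 | 9/25 |
| 3 | $\eta^2$ | 0 | 0 | 2/5 | 3/5 |
| 4 | $1-2\eta-\eta^2$ | 3/10 | 1/5 | 3/10 | 1/5 |

Rows 1 and 2 are tests. They require $2/5\le p\le3/5$, $(1-p)q\le6/25$ and $p(1-q)\le6/25$. Weighting the last two inequalities by $p$ and $1-p$ gives $p(1-p)\le6/25$. It follows that these two rows are compatible exactly with $\theta^-=(2/5,2/5)$ and $\theta^*=(3/5,3/5)$.

Row 3 excludes $\theta^-$. Row 4 is compatible with both points. Under $\theta^-$, hide one variable by a fair coin. Under $\theta^*$, do the same if $A=B$, and otherwise show the variable that equals 0 with probability $11/12$. Hence $\theta^*$ is the unique maximum of $L_{sat}$.

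Both EM and AIM set the table of $Z$ to the weights above. Then $F$ is the weighted sum of the objectives of the four rows, which are continuous on $(0,1)^2$. The EM estimate consists of the available-case frequencies, so it equals $\theta^-+O(\eta)$, and $F=O(\eta^2)$ there. On the circle of radius $1/10$ around $\theta^-$, rows 1 and 2 give $F\ge c\eta$ for a constant $c>0$.

The function $KL(P_{c_t},P_\theta)$ is convex in $(p,q)$ and dominates $F$. Thus $F\le F(\theta_t\mid m)$ on the whole segment from $\theta_t$ to $\theta_{t+1}$. For small $\eta$, AIM started at the EM estimate therefore never crosses the circle, and never approaches $\theta^*$.

### 4.2 The Lower Bound

Restarts would repair Example 1. We now show that no efficient method succeeds in general. Consider the network

$$A\leftarrow I\leftarrow Z\rightarrow J\rightarrow B,\qquad A\in\{1,2,3\},\quad B\in\{0,1\}.$$

An *instance with rate $\delta$* consists of finite state spaces for $Z,I,J$ and a table $m^*$ of rational probabilities. The table must arise from some $P_{\theta^*}$ in this network through a mechanism that always shows $Z,I,J$, hides at most one of $A,B$, and hides $B$ with probability at most $\delta$. The quantity to be estimated is $\mu^*=P_{\theta^*}(B=1)$.

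**Theorem 8** *There is an absolute constant $c_0>0$ with the following property. Fix rationals $0<\delta\le1/5$ and $0<\varepsilon<\delta/2$, and consider the $c_0\varepsilon$-identifying instances with rate $\delta$.*

**A.** *A global maximum of $L_{sat}$ for $N$ observations estimates $\mu^*$ with expected error at most $\frac{2}{c_0\varepsilon}\sqrt{n/N}$, where $n$ is the size of the support of $P_{\theta^*}$.*

**B.** *The midpoint of the conservative interval has expected error at most $\delta/2+1/(2\sqrt N)$.*

**C.** *Unless NP = RP, no randomized polynomial-time algorithm that is given $m^*$ returns, on every such instance and with probability at least $2/3$, a number within $\delta/2-\varepsilon$ of $\mu^*$.*

*Part C remains true if exactly one of $A,B$ is missing in every record. It also remains true if at least a fraction $1-\delta$ of the records is complete.*

The threshold $\delta/2$ is therefore exact. By (1), it is also hard to maximize the normalized log-likelihood to within the additive constant $2(c_0\varepsilon)^2(\delta/2-\varepsilon)^2$.

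The difficulty does not lie in the individual steps of AIM. The space $W$ has polynomial size, the AI step splits into independent problems on six states, and the M step is counting. Part C applies equally to AIM with polynomially many restarts and iterations, to EM-AIM, and to EM on the extended data model.

### 4.3 Independent Variables

If we give up the constant margin, the network needs no edges.

**Theorem 9** *Let $Z,A,B$ be independent, with state spaces that are part of the input. It is NP-hard to decide whether $\min_\theta F(\theta\mid m)=0$, even for data in which every record shows $Z$ and exactly one of $A,B$.*

Consider any family of patterns for independent variables in which some variable is always observed. If the family is monotone, Theorem 6B applies. If it is not, it contains the situation of Theorem 9, with all other variables held constant.

## 5. Conclusion

The local guarantees for AIM become global when connected unions of observations have log-concave probabilities. This includes binned univariate Gaussians and Bayesian networks with monotone ancestral patterns. With two non-nested patterns, a unique and well-separated maximum does not suffice: unless NP = RP, conservative inference is then optimal among efficient methods in the worst case.

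The hard instances have large state spaces, some deterministic tables, and a carefully designed mechanism. The lower bound therefore does not conflict with the good behavior of AIM in experiments. We have not determined whether it extends to $\delta>1/5$, or whether it survives random perturbation of the mechanism.

## Appendix A. Proofs

**Proof of Theorem 2.** Let $m_N$ be the empirical distribution of the observations, and $\hat P$ that of the underlying complete cases. Since $\hat P\in\mathcal C(m_N)$,

$$F(\hat\theta\mid m_N)\le F(\theta^*\mid m_N)\le KL(\hat P,P_{\theta^*})\le\chi^2(\hat P,P_{\theta^*}).$$

The last term has expectation at most $n/N$. Let $c$ be optimal for $\hat\theta$. For every $S$, Pinsker's inequality gives

$$Bel_{m^*}(S)\le P_c(S)+TV(m_N,m^*)\le P_{\hat\theta}(S)+\sqrt{F(\hat\theta\mid m_N)/2}+TV(m_N,m^*).$$

By Cauchy–Schwarz, $\mathbb E\,TV(m_N,m^*)\le\frac12\sqrt{3n/N}$. Hence $\mathbb E\,V(\hat\theta)\le2\sqrt{n/N}$, and Definition 1 gives the claim. ∎

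**Proof of Theorem 3.** Write $P=P_\theta$, and let $r=P_c/P$ on the support of $P$. For $U\in\mathcal U$ let $a_U$ be the minimum of $r$ over $U\cap\operatorname{supp}P$. If $c(U,w)>0$ then $r(w)=a_U$, since otherwise moving a little mass from $w$ to a minimizer would reduce $KL$. Therefore $a_U>0$, and with $\max\emptyset=0$,

$$r(w)=\max\{a_U:w\in U\},\qquad F(\theta\mid m)=\sum_U m(U)\log a_U .$$

For $t>0$, split $\{U:a_U>t\}$ into the connected components of its intersection graph. The unions of these components are disjoint members of $\overline{\mathcal U}$. Let $y_S$ be the Lebesgue measure of the set of $t$ for which $S$ is one of these unions. Then $\sum_S y_S1_S=r$ on the support of $P$. Hence $\nu(S)=y_SP(S)$ is a probability distribution that satisfies (2).

We need two identities:

$$\sum_{S\supseteq U}y_S=a_U,\qquad \sum_{U\subseteq S}\frac{m(U)}{a_U}=P(S)\quad\text{if }y_S>0. \tag{5}$$

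The first sum is at least $a_U$, because $U$ lies in a component for each $t<a_U$. It is at most $r(w)$ for every $w\in U\cap\operatorname{supp}P$, and hence at most $a_U$.

For the second identity, let $S$ be a union at level $t$. If $w\in S$ and $c(U,w)>0$, then $a_U=r(w)>t$, so $U\subseteq S$. All the mass that $P_c$ puts on $S$ thus comes from sets $U\subseteq S$, and

$$\sum_{U\subseteq S}\frac{m(U)}{a_U}=\sum_{U\subseteq S}\ \sum_{w:\,c(U,w)>0}\frac{m(U)c(U,w)}{r(w)}=\sum_{w\in S\cap\operatorname{supp}P}\frac{P_c(w)}{r(w)}=P(S).$$

Now let $P'=P_{\theta'}$. We may assume $F(\theta'\mid m)<\infty$, so that $P'(S)>0$ on $\overline{\mathcal U}$. Put $f=\sum_S\nu(S)1_S/P'(S)$. Then $fP'$ is a probability distribution, so every completion $c'$ satisfies

$$KL(P_{c'},P')\ge\sum_wP_{c'}(w)\log f(w)\ge\sum_Um(U)\log\sum_{S\supseteq U}y_S\frac{P(S)}{P'(S)}.$$

Apply Jensen's inequality to the inner sum with weights $y_S/a_U$. By (5), the right-hand side is at least

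$$F(\theta\mid m)+\sum_S\nu(S)\log\frac{P(S)}{P'(S)}.$$

This proves (3). ∎

**Proof of Theorem 4.** Assume (b). By (3), $F$ has at every point a convex minorant that touches it there. So $F$ is a supremum of convex functions, which proves (a).

If $\theta$ is a fixed point, the gradient of $KL(P_c,P_{\theta'})$ in $\theta'$ vanishes at $\theta$. By (2), this gradient equals

$$-\sum_S\nu(S)\frac{\nabla P_\theta(S)}{P_\theta(S)}=\nabla G(\theta\mid\nu).$$

Thus $\theta$ minimizes the convex function $G(\cdot\mid\nu)$, and by (3) it minimizes $F$.

Conversely, assume (a). Let $S$ be a connected union of distinct $U_1,\dots,U_k\in\mathcal U$, and fix $\theta_0$. Choose $f(i,w)>0$ for $w\in U_i$ with $\sum_if(i,w)=P_{\theta_0}(w\mid S)$.

The incidence graph between the $U_i$ and the points of $S$ is connected. The linear map from $f$ to its two marginals is therefore onto the space of pairs with equal total mass, and so it is open. Consequently there is a rational $m$ on $\{U_1,\dots,U_k\}$ such that $P_\theta(\cdot\mid S)\in\mathcal C(m)$ for all $\theta$ near $\theta_0$.

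All completions of $m$ are supported on $S$, so $F(\theta\mid m)=-\log P_\theta(S)$ near $\theta_0$. Thus $\log P_\theta(S)$ is locally concave everywhere, and hence concave. ∎

**Proof of Theorem 6.** **A.** For an ancestral pattern, $P_\theta(U)$ is a product of table entries, so it is log-concave. If $\mathcal R$ is monotone, any two observations are nested or disjoint. Then $\overline{\mathcal U}=\mathcal U$, and Theorem 4 applies.

Otherwise take $R,R'\in\mathcal R$ with variables $X_i\in R\setminus R'$ and $X_j\in R'\setminus R$. Let $U,U'$ be the observations of one state $w$ under $R,R'$. Let $\alpha,\beta$ be the entries that $w$ selects in the tables of $X_i,X_j$. Vary these entries, compensating in one other entry of each row. Since $R$, $R'$ and $R\cup R'$ are ancestral,

$$P_\theta(U\cup U')=k_1\alpha+k_2\beta-k_3\alpha\beta$$

with positive constants $k_1,k_2,k_3$. The partial derivatives $D_\alpha,D_\beta$ are positive, because $U\cap U'$ is a proper subset of both $U$ and $U'$. A step $s(D_\beta,-D_\alpha)$ changes the probability by $k_3D_\alpha D_\beta s^2$. Its logarithm is therefore not concave, and condition (b) of Theorem 4 fails.

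**B.** Fix $t\ge1$, write $\theta=\theta_t$ and $\theta^+=\theta_{t+1}$, and take $c,\nu$ from Theorem 3. Since $\overline{\mathcal U}=\mathcal U$, the distribution $\nu$ is supported on observed records.

Let $n_{ijk}$ be the $\nu$-mass of records showing $X_i=j$ and $Pa_i=k$. Put $n_{ik}=\sum_jn_{ijk}$ and $c_{ik}=P_c(Pa_i=k)$. For rows with $n_{ik}>0$, let $\nu_{ik}=(n_{ijk}/n_{ik})_j$ and $\tau_{ik}=TV(\nu_{ik},\theta_{ik})$. Sums involving $\tau_{ik}$ range over these rows.

A record that hides $X_i$ hides all its descendants. Hence (2) gives

$$P_c(X_i=j,Pa_i=k)=n_{ijk}+(c_{ik}-n_{ik})\theta_{ijk},$$

and so $\theta^+_{ik}-\theta_{ik}=(n_{ik}/c_{ik})(\nu_{ik}-\theta_{ik})$. Let $g_t=F(\theta_t\mid m)-\min F$. Pinsker's inequality, Cauchy–Schwarz and $\sum_{i,k}c_{ik}=d$ yield

$$g_t-g_{t+1}\ge\sum c_{ik}KL(\theta^+_{ik},\theta_{ik})\ge2\sum\frac{n_{ik}^2\tau_{ik}^2}{c_{ik}}\ge\frac2d\Big(\sum n_{ik}\tau_{ik}\Big)^2 .$$

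On the other hand, (3) gives $g_t\le\sum n_{ik}KL(\nu_{ik},\theta_{ik})$. If $n_{ijk}>0$, some record shows this configuration. Since $\theta$ is the result of an M step, it follows that $\theta_{ijk}\ge1/N$.

For $1\ge u>v\ge1/N$ we have

$$u\log(u/v)=(u-v)\log(u/v)+v\log(u/v)\le(u-v)(\log N+1).$$

Hence $KL(\nu_{ik},\theta_{ik})\le(1+\log N)\tau_{ik}$. Together these bounds give $g_t^2\le C(g_t-g_{t+1})$ with $C=d(1+\log N)^2/2$. As long as the gaps are positive, $1/g_{t+1}\ge1/g_t+1/C$. Thus $g_{t+1}\le C/t$. ∎

**Proof of Lemma 7.** Assume (4). Always report the state $(x,y)$ as $(x,?)$. From the state $(x,1-y)$, report mass $b_x-p(x)q(y)$ as $(x,?)$ and the rest as $(?,1-y)$. This mechanism produces $T(b,y)$.

For the remaining claims, the set $\{A=x\}$ has belief at least $b_x$ and probability $p(x)$. The complement of the state $(x,y)$ has belief $1-b_x$ and probability $1-p(x)q(y)$. ∎

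For Theorem 8 we use two published results.

- **Valiant and Vazirani (1986).** If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable CNF formula, then NP = RP.

- **Paradise (2020),** the smooth and strong canonical PCP theorem, specialized to SAT. There are constants $Q$ and $\alpha>0$, and a polynomial-time map from CNF formulas $\varphi$ to lists $\Psi(\varphi)$ of constraints on at most $Q$ Boolean variables each, with the following properties. All variables occur equally often. If $\varphi$ is unsatisfiable, every assignment violates at least a fraction $\alpha$ of the constraints. If $\varphi$ is uniquely satisfiable, then $\Psi(\varphi)$ has a unique solution, and an assignment at relative Hamming distance $h$ from it violates at least a fraction $\alpha h$.

From here on, all constants in $O(\cdot)$ are absolute.

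**Lemma 10** *From a CNF formula $\varphi$ and an index $k$ one can compute in polynomial time a Boolean variable $g$ and $M$ blocks of $O(1)$ constraints each, such that:*

**(i)** *Every constraint has between one and three variables, and between one and three satisfying assignments, called its labels.*

**(ii)** *The variable $g$ occurs in every block. For each of its variables, a block contains the trivial constraint on that variable, with labels 0 and 1.*

**(iii)** *If $\varphi$ has a unique satisfying assignment $a$, then the constraints have a unique solution $\sigma^*$, and $\sigma^*_g=a_k$. Moreover, for every assignment $\sigma$, the number of blocks on which $\sigma$ differs from $\sigma^*$ is at most a constant times the number of blocks in which $\sigma$ violates a constraint.*

**Proof.** For $\beta\in\{0,1\}$, let $\Psi_\beta$ be the list for the formula $\varphi$ together with the unit clause that sets its $k$th variable to $\beta$. Use disjoint variables for the two lists, and repeat them so that they have equal length. Replace each $C\in\Psi_\beta$ by the constraint $C'$: "if $g=\beta$ then $C$ holds, and otherwise all variables of $C$ are 0."

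Suppose $\varphi$ has the unique solution $a$. The new system then has a unique solution, in which $g=a_k$. Say that an assignment $\sigma$ *touches* a constraint if it differs from this solution on one of the constraint's variables.

If $\sigma_g\ne a_k$, then $\sigma$ violates at least a fraction $\alpha/2$ of all the $C'$, because $\Psi_{1-a_k}$ comes from an unsatisfiable formula. If $\sigma_g=a_k$, every touched constraint from $\Psi_{1-a_k}$ is violated. In $\Psi_{a_k}$, equal occurrence shows that relative distance $h$ touches at most a fraction $Qh$ of the constraints, while at least a fraction $\alpha h$ is violated. In all cases, the number of touched constraints is at most a constant times the number of violated ones.

Write each $C'$ as a constant-size circuit of conjunctions and negations. For a gate $\ell\wedge\ell'$, introduce private variables $o,u,u',v$, and require exactly one true literal in each of

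$$(o,u,\neg\ell),\qquad(o,u',\neg\ell'),\qquad(u,u',v).$$

For each value of $\ell,\ell'$ these constraints have a unique solution, and in it $o=\ell\wedge\ell'$. Force the output of the circuit to be true by a unary constraint. Add the trivial constraints for all variables, including $g$ and the other variables of $C'$. This is the block of $C'$.

An assignment satisfying $C'$ has exactly one extension satisfying the block, and any other assignment has none. So if $\sigma$ differs from $\sigma^*$ on a block, it either violates the block or touches $C'$. If it violates $C'$, it violates the block. This proves (iii). ∎

**Proof of Theorem 8.** Part A follows from Theorem 2, since there are at most three patterns. The midpoint in part B is the sample mean of $B$ with missing values replaced by $1/2$. Its bias is at most $\delta/2$, and its standard deviation is at most $1/(2\sqrt N)$. We prove part C in five steps.

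*Step 1: the instance.* Apply Lemma 10 to a uniquely satisfiable $\varphi$ and an index $k$. The values of $I$ are the constraints, with copies in different blocks kept distinct. The values of $J$ are the Boolean variables. Both $I$ and $J$ have one further value $\circ$.

Write $p_e$ for the distribution of $A$ given $I=e$, and $q_j$ for that of $B$ given $J=j$. Each value $z$ of $Z$ has a weight $\pi_z$, a fixed pair of values for $(I,J)$, and a distribution $m_z$ of observations of $(A,B)$. These data define $m^*$.

Let $e$ be a constraint with labels numbered $1,\dots,L$, and put $D=2L+1$. For each variable $j$ of $e$ and each $y\in\{0,1\}$, create a value $z$ with $(I,J)=(e,j)$ and $m_z=T(b,y)$, where

$$b_x=\begin{cases}2/D&\text{if label $x$ gives $j$ the value }y,\\ 6/(5D)&\text{if label $x$ gives $j$ the value }1-y,\\ 0&\text{if }x>L.\end{cases}$$

Each block receives total weight $\varepsilon/(2M)$, divided equally among its $O(1)$ tests. With $\rho=5(\delta-\varepsilon)$, add three more values of $Z$:

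| value | $(I,J)$ | weight | observations |
|---|---|---|---|
| $z_1$ | $(\circ,g)$ | $\rho$ | $(1,?)$, $(?,0)$, $(?,1)$ with probabilities $\frac15,\frac25,\frac25$ |
| $z_2$ | $(\circ,\circ)$ | $\varepsilon/2$ | always $(1,?)$ |
| $z_3$ | $(\circ,\circ)$ | $1-\varepsilon-\rho$ | always $(?,0)$ |

The last weight is at least $4\varepsilon$, because $\delta\le1/5$. Exactly one of $A,B$ is missing in every record, and $B$ is missing with probability at most $\varepsilon+\rho/5=\delta$. The table $m^*$ is computed in polynomial time, without knowledge of $\sigma^*$.

*Step 2: the true parameter.* Take the tables of $Z,I,J$ as just described. Let $q^*_j(\sigma^*_j)=3/5$. Let $p^*_e$ equal $3/D$ on the label selected by $\sigma^*$, $2/D$ on the other labels, and 0 elsewhere. Let $p^*_\circ(1)=q^*_\circ(0)=1$.

We check (4) for each test. Clearly $b_x\le p^*_e(x)$, and the case $x>L$ is trivial. If label $x$ gives $j$ the value $y$, then $p_e^*(x)q_j^*(y)\le9/(5D)\le b_x$. If it gives $j$ the value $1-y$, then either $x$ is not selected and $p_e^*(x)=2/D$, or $x$ is selected and $q_j^*(y)=2/5$. In both cases the product is at most $6/(5D)$.

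For $z_1$, hide $B$ with probability $1/3$ when it takes its more likely value, and hide $A$ otherwise. The values $z_2,z_3$ are immediate. Thus $P_{\theta^*}\in\mathcal C(m^*)$.

*Step 3: rounding.* Let the rows $p_e,q_j$ be arbitrary. Let $\sigma_j$ be a most likely value of $q_j$. Consider a block in which all inequalities (4) hold up to an additive error $u$. We claim:

- if $\sigma$ violates a constraint of the block, then $u$ is at least an absolute positive constant;
- if $\sigma$ agrees with $\sigma^*$ on the block, then all its rows $p_e,q_j$ are within $O(u)$ of the true rows.

Both claims are trivial unless $u$ is small, so assume that it is. Write $x_j$ for the value that label $x$ gives to $j$. For every constraint $e$ of the block, the tests imply

$$p_e(x)\ge\frac2D-u,\qquad p_e(x)\,q_j(1-x_j)\le\frac6{5D}+u\qquad(x\le L,\ j\text{ in }e). \tag{6}$$

Adding the tests for $y=0$ and $y=1$ also gives $p_e(x)\le2u$ for $x>L$.

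Apply this to the trivial constraint on $j$, for which $D=5$. Let $p$ be the probability of its label 1, and let $q=q_j(1)$. Its label 0 has probability between $1-p-2u$ and $1-p$. Hence

$$\left|p-\tfrac12\right|\le\tfrac1{10}+u,\qquad p(1-q)\le\tfrac6{25}+u,\qquad(1-p)q\le\tfrac6{25}+3u .$$

Weighting the last two inequalities by $1-p$ and $p$ gives $p(1-p)\le6/25+3u$, that is, $(p-\frac12)^2\ge\frac1{100}-3u$. So $p$ is within $O(u)$ of $2/5$ or $3/5$, and $6/25=p(1-p)+O(u)$. The same two inequalities now give $1-q\le1-p+O(u)$ and $q\le p+O(u)$. Therefore

$$q_j(\sigma_j)=3/5+O(u)\quad\text{for every variable $j$ of the block.}$$

Let $x$ be a label of $e$ that disagrees with $\sigma$ at some $j$. Then $1-x_j=\sigma_j$, and (6) gives $p_e(x)=2/D+O(u)$.

If $\sigma$ violates $e$, this holds for all labels. Then $1=2L/D+O(u)\le6/7+O(u)$, which proves the first claim. Otherwise the selected label has the remaining mass $3/D+O(u)$, which proves the second.

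*Step 4: the margin.* First let $\theta$ have the true tables for $Z,I,J$. For a test $z$, let $v_z\ge0$ be the largest violation of (4). Put $v_{z_1}=0$, $v_{z_2}=1-p_\circ(1)$ and $v_{z_3}=1-q_\circ(0)$.

For each $z$, some set of values of $(A,B)$ has belief exceeding its probability by at least $v_z$. For tests this is Lemma 7, and for $z_2,z_3$ it is immediate. Taking the union of these sets over $z$ gives

$$V(\theta)\ge\sum_z\pi_zv_z .$$

Let $u_h$ be the largest violation in block $h$. It follows that $\frac1M\sum_hu_h$, $v_{z_2}$ and $v_{z_3}$ are all $O(V(\theta)/\varepsilon)$.

Let $\mathrm{err}_h\le1$ be the largest total variation error of a row $p_e$ or $q_j$ belonging to block $h$. By Step 3, $\sigma$ violates $O(\sum_hu_h)$ blocks. By Lemma 10(iii), it differs from $\sigma^*$ on $O(\sum_hu_h)$ blocks. On every other block, $\mathrm{err}_h=O(u_h)$. Hence

$$\frac1M\sum_h\mathrm{err}_h=O(V(\theta)/\varepsilon).$$

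Since $g$ occurs in every block, the error of $q_g$ is at most this average. The errors of $p_\circ$ and $q_\circ$ are $v_{z_2}$ and $v_{z_3}$. Now $TV(P_\theta,P_{\theta^*})$ is at most the $\pi$-weighted average over $z$ of the summed errors of the two rows that $z$ uses. So $TV(P_\theta,P_{\theta^*})=O(V(\theta)/\varepsilon)$.

For general $\theta$, let $\tau$ be the total variation error of its $(Z,I,J)$-marginal. These variables are always observed, so $\tau\le V(\theta)$. Replace their tables by the true ones to obtain $\theta'$. Then $TV(P_\theta,P_{\theta'})\le\tau$, and therefore $V(\theta')\le2V(\theta)$. By the previous case,

$$TV(P_\theta,P_{\theta^*})\le\tau+O(V(\theta')/\varepsilon)=O(V(\theta)/\varepsilon).$$

Thus $m^*$ is $c_0\varepsilon$-identifying for an absolute constant $c_0>0$.

*Step 5: decoding.* The tests have total weight $\varepsilon/2$, and $z_2,z_3$ contribute nothing to $\mu^*$. Hence

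$$\mu^*\in\Big[\frac{(2+a_k)\rho}5,\ \frac{(2+a_k)\rho}5+\frac\varepsilon2\Big].$$

The intervals for $a_k=0$ and $a_k=1$ are separated by $\rho/5-\varepsilon/2=\delta-3\varepsilon/2$, which exceeds $2(\delta/2-\varepsilon)$. An estimate with error at most $\delta/2-\varepsilon$ therefore determines $a_k$. Repeating the algorithm and taking majorities, for each $k$, recovers $a$ with probability at least $1/2$. By the theorem of Valiant and Vazirani, NP = RP.

For the last assertion of the theorem, replace $(?,y)$ by $(1,y)$ in $z_1$ and $z_3$, where $A=1$ with certainty. Compatibility is preserved, and beliefs can only increase, so the margin is preserved too. The incomplete records now have total probability $\varepsilon+\rho/5=\delta$. ∎

**Proof of Theorem 9.** A set of nodes in a directed graph is *closed* if no arc leaves it. Deciding whether a graph on $n$ nodes has a closed set of size $K$, where $7\le K\le n-7$, is NP-hard by the following standard reduction from CLIQUE.

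Take a graph with edge set $E$ and more than $k$ vertices, where $k\ge1$ and $\binom k2\le|E|$. Replace every vertex by a directed cycle of length $\ell=|E|+7$. For every edge add a node with arcs into the cycles of its two endpoints. Closed sets of size $K=k\ell+\binom k2$ then correspond to $k$-cliques.

Let $A$ and $B$ range over the $n$ nodes. Put $D_1=2n+K$ and $D_2=3n-K$, and write their distributions as

$$p(x)=\frac{2+t_x}{D_1},\qquad q(y)=\frac{2+u_y}{D_2},\qquad\text{so that}\quad\sum t_x=K,\quad\sum u_y=n-K.$$

For every pair $(x,y)$ with $x=y$ or $x\to y$, create two values of $Z$. In the first, $(x,?)$ has probability $b_x=6/(D_1D_2)$, and each $(x',?)$ with $x'\ne x$ has probability $b_{x'}=2/D_1$. The remaining probability is divided equally among the $(?,y')$ with $y'\ne y$. The second value is defined in the same way, with $(A,x,D_1)$ and $(B,y,D_2)$ exchanged. All values of $Z$ have equal weight, so these frequencies are realized by a data set of polynomial size.

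Suppose some product distribution is compatible. As in Lemma 7, we obtain $t,u\ge0$ and $(2+t_x)(2+u_y)\le6$, that is,

$$t_x+u_y+t_xu_y/2\le1,$$

for each listed pair. Summing over the pairs with $x=y$ forces $t_xu_x=0$ and $t_x+u_x=1$. So $t$ is the indicator of a set of size $K$, and $u$ is the indicator of its complement. The inequalities for the arcs say that this set is closed.

Conversely, let $t$ and $u$ be the indicators of a closed set of size $K$ and of its complement. By symmetry it suffices to treat the first value of $Z$ for a pair $(x,y)$. Each row $x'$ has surplus $s_{x'}=p(x')-b_{x'}\ge0$, which must be reported through the columns $y'\ne y$. At most $p(x')q(y')$ may be taken from any cell.

Let $s=\sum_{x'\ne x}s_{x'}$. Then $s\ge(K-1)/D_1\ge2s_x$, and each column $y'\ne y$ must receive $(s+s_x)/(n-1)$.

Let row $x$ send $s_xq(y')/(1-q(y))$ to column $y'$. This is allowed, because $p(x)q(y)\le b_x$ gives $s_x\le p(x)(1-q(y))$. The amount sent is at most $3s_x/(2(n-1))$. The remaining demands $d_{y'}$ therefore sum to $s$ and satisfy

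$$0\le d_{y'}\le\frac{3s}{2(n-1)}\le\frac{2s}n\le3s\,q(y').$$

Let each row $x'\ne x$ send $s_{x'}d_{y'}/s$ to column $y'$. Since $s_{x'}\le p(x')/3$, this is at most $p(x')q(y')$. We have constructed a mechanism that produces the data, so $\min_\theta F(\theta\mid m)=0$. ∎
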